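# Stochastic ADMM with Few Multiplier Updates: Optimal Sample and Proximal Complexity under Local Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a local error bound with exponent $\theta\in(0,1]$, the locally adaptive ADMM of Xu, Liu, Lin and Yang minimizes $f(x)+\psi(Ax)$ in $\widetilde O(1/\epsilon^{1-\theta})$ iterations in the deterministic setting and $\widetilde O(1/\epsilon^{2(1-\theta)})$ iterations in the stochastic setting. Each stochastic iteration uses one sample and one proximal step on $\psi$. Sliding methods reduce the number of proximal steps to $\widetilde O(\|A\|_2/\epsilon^{1-\theta})$. We go below this bound while keeping the optimal number of samples, under the same assumptions. Our count depends on the whole spectrum of $A$ and never exceeds the order of the sliding bound. It is $\widetilde O(\|A\|_F^{2/3}/\epsilon^{2(1-\theta)/3})$, with an analogous bound for every Schatten norm, and it is also $\widetilde O(\operatorname{rank}A)$. The main tool is a lazy ADMM that answers arbitrarily many proximal requests from one shared budget of multiplier updates. For algorithms without internal randomization, we prove a lower bound that matches up to logarithmic factors for every matrix $A$.

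## 1 Introduction

We study the convex problem

$$\min_{x\in\Omega}\ F(x)\triangleq f(x)+\psi(Ax),\qquad f(x)=\mathrm E_\xi[f(x;\xi)],\tag{1}$$

where $\Omega\subseteq\mathbb R^d$ is closed and convex, $A\in\mathbb R^{m\times d}$ is nonzero, and $\psi$ is $\rho$-Lipschitz. Stochastic ADMM [2, 3] alternates a stochastic subgradient step in $x$ with

$$y^+=\arg\min_y\ \psi(y)+\frac\beta2\Big\|Ax-y-\frac\lambda\beta\Big\|^2,\qquad \lambda^+=\lambda-\beta(Ax-y^+).\tag{2}$$

We call (2) an *ADMM update*. It is the only access to $\psi$.

Xu et al. [1] increase the penalty $\beta$ in stages. Suppose that the stochastic subgradients are bounded by $R$ and that $F$ satisfies a local error bound with constants $(c,\theta)$. Write

$$\kappa_\epsilon=\rho c/\epsilon^{1-\theta},\qquad n_\epsilon=R^2c^2/\epsilon^{2(1-\theta)}.$$

Their Theorem 4 reaches accuracy $2\epsilon$ with $\widetilde O(n_\epsilon+\kappa_\epsilon\|A\|_2)$ samples and as many ADMM updates, apart from a per-stage term independent of $\epsilon$.

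The sample count $n_\epsilon$ cannot be improved. The remaining question is how few ADMM updates suffice at that sample count. We answer it in terms of the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $A$, through

$$N_A(\kappa)=\min_{s>0}\Big\{s+\sum_i\log_+\frac{\kappa\sigma_i}{s}\Big\},\qquad \log_+a=\log\max\{1,a\}.\tag{3}$$

The table omits logarithmic factors. Its second and third rows show what the cited methods give when restarted as in [1].

| Method | Stochastic subgradients | Calls to $\psi$ |
|---|---|---|
| LA-SADMM [1] | $n_\epsilon+\kappa_\epsilon\sigma_1$ | $n_\epsilon+\kappa_\epsilon\sigma_1$ |
| Sliding [4] | $n_\epsilon+\kappa_\epsilon\sigma_1$ | $\kappa_\epsilon\sigma_1$ |
| Mini-batch cutting planes [8, 9] | $d\,n_\epsilon$ | $d$ |
| **Theorem 3** | $n_\epsilon$ | $N_A(\kappa_\epsilon)$ |
| Lower bounds (Theorem 4) | $n_\epsilon$ | $N_A(\kappa_\epsilon)$ |

For example, take $\theta=1/2$ and matrices of bounded Frobenius norm. The dimension-free number of ADMM updates is of order $\epsilon^{-1}$ in [1], $\epsilon^{-1/2}$ with sliding, and $\epsilon^{-1/3}$ here. The last bound is also below the deterministic bound of [1, Theorem 2].

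These are oracle bounds. Between oracle calls, the algorithm solves explicit convex programs, and we make no claim of a smaller running time.

## 2 Related Work

Restart schemes for sharp problems have become parameter-free [10, 11]. They inherit the dependence on $A$ of the method being restarted, which is $\|A\|_2$ for the primal-dual methods in [10]. Sliding methods [4, 5, 6] separate the number of calls to $f$ from the number of calls to the bilinear term. Their bounds also depend on the operator norm.

The closest spectral result is due to Karmarkar, O'Carroll and Sidford [7, Theorem 1.5]. They solve deterministic composite games on Euclidean unit balls with $O((\|A\|_{S_p}/\epsilon)^{p/(p+1)})$ matrix-vector products, where $\|A\|_{S_p}$ is the Schatten norm. Their composite terms are known explicitly, so neither samples of $f$ nor calls to $\psi$ are counted.

Cutting-plane methods need few rounds in low dimension. Their stochastic versions in [8, 9] make each cut reliable with a full-accuracy mini-batch, which multiplies the sample complexity by the number of rounds. Our cuts involve only $\psi$, so they contain no noise.

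The construction borrows several ideas.

- Lemma 2 adapts the method of inscribed ellipsoids [12] to the Gaussian divergence used in [13]. A regularized determinant also underlies [9].
- Dong et al. [14] call an oracle only when a test fails and charge the call to a potential. Their deterministic, dimension-dependent method suggested our test.
- Cuts obtained from proximal steps are familiar from projective splitting [15].
- The steps between cuts are dual averaging steps [16]. We damp them by averaging with an anchor, as in the Lookahead optimizer [17].
- The outer loop is Lan's accelerated stochastic approximation [18], with the stages and shrinking balls of [1].
- The lower bound for $\psi$ uses a chain in the style of [19]. The sample lower bound is standard (cf. [20]).

The new ingredient is Proposition 1. It bounds the error and the number of ADMM updates together, along every sequence of requests, however long or noisy.

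## 3 Preliminaries

Let $\Omega_*$ and $F_*$ be the optimal set and value of (1), and let $\mathcal S_\epsilon=\{x\in\Omega:F(x)\le F_*+\epsilon\}$. Unmarked norms are Euclidean or spectral, $\|g\|_\Sigma=\sqrt{g^\top\Sigma g}$, and $\mathcal B(x,D)$ is a closed ball. The first two assumptions are those of [1].

**Assumption 1.** *(a) A point $x_0\in\Omega$ and a bound $\epsilon_0\ge F(x_0)-F_*$ are known. (b) $\Omega_*$ is nonempty and compact. (c) $\psi$ is finite, convex and $\rho$-Lipschitz on $\mathbb R^m$.*

**Assumption 2.** *At $x\in\Omega$, an oracle uses a fresh sample to return $g$ with $\mathrm E g=f'(x)\in\partial f(x)$ and $\|g\|\le R$ almost surely.*

Our analysis needs only the following weaker condition, which also covers exact gradients of smooth functions.

**Assumption 2′.** *The oracle is unbiased as above, $\|g-f'(x)\|\le G$ almost surely, and for all $x,x'\in\Omega$,*

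$$f(x')\le f(x)+\langle f'(x),x'-x\rangle+\tfrac L2\|x'-x\|^2+G\|x'-x\|.$$

Assumption 2 implies Assumption 2′ with $L=0$ and $G=2R$.

**Definition 1** (Local error bound). *$F$ satisfies the local error bound on $\mathcal S_{\bar\epsilon}$, with $c>0$ and $\theta\in(0,1]$, if $\operatorname{dist}(x,\Omega_*)\le c(F(x)-F_*)^\theta$ for all $x\in\mathcal S_{\bar\epsilon}$.*

Let $r_A(\kappa)$ be the largest $j$ with $\kappa\sigma_j\ge j$, or $0$ if there is none. All proofs are in the supplement.

**Lemma 1.** *$N_A$ is nondecreasing, and $N_A(a\kappa)\le aN_A(\kappa)$ for $a\ge1$. For every $p\ge1$, each of the following is an upper bound on $N_A(\kappa)$:*

1. $\kappa\|A\|_2$;
2. $(1+1/p)(\kappa\|A\|_{S_p})^{p/(p+1)}$;
3. $\operatorname{rank}(A)\,(1+\log_+(\kappa\|A\|_2))$;
4. $(r_A(\kappa)+1)(1+\log_+(\kappa\|A\|_2))$.

**Cost model.** We count calls to the oracle for $f$, ADMM updates, and products with $A$ or $A^\top$. The set $\Omega$ is known. The singular values of $A$ and a truncated singular value decomposition are computed beforehand. This preprocessing, operations with the stored truncation, and the solution of explicit convex programs are not counted. Subproblems are solved exactly.

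## 4 Lazy ADMM for Deterministic Proximal Steps

Fix $x_0\in\Omega$, a radius $D>0$ and an accuracy $\eta>0$. Let $\mathcal X=\Omega\cap\mathcal B(x_0,D)$. A proximal gradient method would repeatedly solve

$$\min_{x\in\mathcal X}\ \langle g_\tau,x\rangle+\frac{\gamma_\tau}2\|x-x_{\tau-1}\|^2+\psi(Ax).$$

We replace each such problem by a *request* $(p_\tau,g_\tau,\gamma_\tau)$, where $\gamma_\tau\ge0$ and the weights $p_\tau>0$ sum to one. The answer is a point $x_\tau\in\mathcal X$. Write

$$w_\tau(x)=g_\tau+\gamma_\tau(x-x_{\tau-1}).$$

**Scaling.** Put $\kappa=\rho D/\eta$ and $T=1+100N_A(\kappa)$. Define

$$\mathbf x(u)=x_0+\frac{D}{\sqrt T}u,\qquad M=\frac\kappa TA,\qquad \phi(y)=\frac1\eta\,\psi\Big(Ax_0+\frac{\eta\sqrt T}{\rho}y\Big),\qquad \Lambda=3T\|M\|.$$

Then $\phi$ is $\sqrt T$-Lipschitz and $\phi(Mu)=\psi(A\mathbf x(u))/\eta$. The set $\mathcal U=\{u:\mathbf x(u)\in\mathcal X\}$ contains $0$ and lies in $\mathcal B(0,\sqrt T)$.

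Split $M=M_0+E$, where the stored truncation $M_0$ keeps the singular values above $1/25$. Thus $\|E\|\le1/25$. Each kept singular value contributes more than $\log4$ to (3) at the minimizing $s$, so $\operatorname{rank}M_0\le N_A(\kappa)$.

**Centers.** We work with points

$$z=(u,v,\omega)\in\mathcal Z=\mathcal U\times\mathcal B(0,\sqrt T)\times\mathbb R.$$

Here $v\in\mathbb R^m$ is a scaled multiplier, and $\Lambda\omega$ estimates $\phi(Mu)+\phi^*(v)$, where $\phi^*$ is the convex conjugate.

Let $\mathcal P$ be a finite list of inequalities $\langle a_i,z\rangle\le b_i$. A pair $(z,\Sigma)$ with $z\in\mathcal Z$ and $\Sigma\succ0$ *fits* $\mathcal P$ if $\langle a_i,z\rangle+\|a_i\|_\Sigma\le b_i$ for all $i$. For an affine function $\Theta$, define

$$V(\Theta,\mathcal P)=\max_{(z,\Sigma)\text{ fits }\mathcal P}\ \Theta(z)-\Phi(z,\Sigma),\qquad \Phi(z,\Sigma)=\|z\|^2+\operatorname{tr}(\Sigma-I)-\log\det\Sigma.\tag{4}$$

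This is a convex program in $(z,\Sigma^{1/2})$. The maximizing $z$ is the *center* of $(\Theta,\mathcal P)$. The supplement shows that it exists and is unique whenever it is needed.

**Models.** The algorithm keeps an anchor $z^\circ=(u^\circ,v^\circ,\omega^\circ)$. At a center $z=(u,v,\omega)$ during request $\tau$, let $w=\frac{D}{\eta\sqrt T}w_\tau(\mathbf x(u))$. Define two affine functions of $z'=(u',v',\omega')$:

$$\begin{aligned}\ell(z')&=\langle w,u-u'\rangle+\langle v',Mu\rangle-\Lambda\omega',\\ \tilde\ell(z')&=\ell(z')-\langle v'-v^\circ,E(u-u^\circ)\rangle.\end{aligned}\tag{5}$$

The terms of $\tilde\ell$ that involve $M$ or $E$ add up to $\langle v',M_0u+Eu^\circ\rangle+\langle E^\top v^\circ,u-u^\circ\rangle$. Hence forming $\tilde\ell$ needs no product with $A$ once $Eu^\circ$ and $E^\top v^\circ$ are stored.

---

**Algorithm 1** LazyADMM$(x_0,D,\eta)$

Initialize $\Theta=0$, $\mathcal P=\emptyset$, $z^\circ=0$, and an empty list called the *block*. This state persists across requests.

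On request $\tau$, set $\pi=Tp_\tau$. While $\pi>0$, compute the center $z=(u,v,\omega)$ of

$$\Big(\Theta+2\sum_{s\in\text{block}}\alpha_s\tilde\ell_s,\ \mathcal P\Big)$$

and apply the first rule whose condition holds.

1. **Closing.** If $\|z-z^\circ\|>5$ or $\sum_{s\in\text{block}}\alpha_s\ge1$, add $\sum_{s\in\text{block}}\alpha_s\ell_s$ to $\Theta$. Empty the block and set $z^\circ$ to the center of $(\Theta,\mathcal P)$.
2. **ADMM update.** If $\tilde\ell(z)>9$, compute
$$y=\arg\min_{y'}\ \phi(y')+\tfrac12\|Mu+v-y'\|^2,\qquad q=v+Mu-y.$$
Add the inequality $\langle a,z'-z\rangle\le0$ to $\mathcal P$, where $a=(M^\top q,\,y,\,-\Lambda)$.
3. **Free step.** Otherwise, set $\alpha=\min\{\pi,(1+\|\nabla\tilde\ell\|^2)^{-1}\}$. Append a new step $s$ to the block, recording $\alpha_s=\alpha$, $u_s=u$ and $w_s=w$. These determine $\ell_s$ and $\tilde\ell_s$. Decrease $\pi$ by $\alpha$.

Return $x_\tau=\mathbf x\big(\sum_s\alpha_su_s/(Tp_\tau)\big)$, where the sum is over the free steps of this request.

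---

Rule 2 is exactly (2), with $x=\mathbf x(u)$, $\lambda=-\rho v/\sqrt T$ and penalty $\beta=\rho^2/(\eta T)$.

Let $Q$ be the total number of closings and ADMM updates. An ADMM update uses two products with $A$ or $A^\top$. A closing uses three: one for $\sum_s\alpha_su_s$ and two for the new anchor. Including $Ax_0$, there are at most $3Q+1$ products.

**Proposition 1.** *Suppose Assumption 1(c) holds. Algorithm 1 answers every sequence of $t$ requests in finitely many steps, even if the requests are chosen adaptively. With $\widehat x=\sum_\tau p_\tau x_\tau$, every $x\in\mathcal X$ satisfies*

$$\sum_{\tau=1}^tp_\tau\langle w_\tau(x_\tau),x_\tau-x\rangle+\psi(A\widehat x)-\psi(Ax)+\frac{\eta Q}{10T}\le23\eta.\tag{6}$$

**Remark:** Exact proximal steps would satisfy (6) without the term in $Q$ and with right-hand side zero. The loss here does not depend on $t$. Since $Q$ appears on the left, a convergence proof based on (6) also bounds the number of ADMM updates.

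## 5 Locally Adaptive Lazy ADMM for Stochastic Optimization

We now let an accelerated stochastic method issue the requests. Write $S_\tau=\tau(\tau+1)/2$.

---

**Algorithm 2** LazySADMM$(x_0,D,\eta,\delta)$

1. Initialize LazyADMM$(x_0,D,\eta)$. Set $\widehat x_0=x_0$ and
$$t=\Big\lceil\max\Big\{1,\ \sqrt{\frac{2LD^2}{\eta}},\ \frac{16G^2D^2}{\eta^2}\big(1+\sqrt{2\log(1/\delta)}\big)^2\Big\}\Big\rceil,\qquad \gamma=2L+\frac{2Gt^{3/2}}D.$$
2. For $\tau=1,\dots,t$:
   - Query $g_\tau$ at $\underline x_\tau=(S_{\tau-1}\widehat x_{\tau-1}+\tau x_{\tau-1})/S_\tau$.
   - Obtain $x_\tau$ from the request $(\tau/S_t,\ g_\tau,\ \gamma/\tau)$.
   - Set $\widehat x_\tau=(S_{\tau-1}\widehat x_{\tau-1}+\tau x_\tau)/S_\tau$.
3. Output $\widehat x_t$.

---

**Corollary 2.** *Suppose Assumptions 1 and 2′ hold and $\operatorname{dist}(x_0,\Omega_*)\le D$. With probability at least $1-\delta$, Algorithm 2 satisfies both*

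$$F(\widehat x_t)-F_*\le25\eta\qquad\text{and}\qquad Q\le250\big(1+100N_A(\rho D/\eta)\big).$$

The final algorithm runs Algorithm 2 in stages. Its penalty parameter adapts to both the sharpness of $F$ and the spectrum of $A$.

---

**Algorithm 3** LA-LazySADMM$(x_0,\epsilon_0,\epsilon,\bar\epsilon,\delta)$

1. Set $K=\lceil\log_2(\epsilon_0/\epsilon)\rceil$, $\epsilon_k=\epsilon_0/2^k$ and $x^{(0)}=x_0$.
2. For $k=1,\dots,K$, set
$$\chi_k=c\min\{\epsilon_{k-1},\bar\epsilon\}^{\theta-1},\qquad \delta_k=\frac{\delta}{2(K-k+1)^2},$$
and compute $x^{(k)}=\text{LazySADMM}(x^{(k-1)},\ \chi_k\epsilon_{k-1},\ \epsilon_k/25,\ \delta_k)$.
3. Output $x^{(K)}$.

---

Let $\mathcal N_f$ be the total number of calls to the oracle for $f$. Let $\mathcal N_\psi$ be the total number of ADMM updates and products with $A$ or $A^\top$.

**Theorem 3.** *Suppose Assumptions 1 and 2′ hold, $0<\epsilon<\epsilon_0$, and the local error bound holds on $\mathcal S_{\bar\epsilon}$ for some $\bar\epsilon\ge\epsilon$. For $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 3 satisfies $F(x^{(K)})-F_*\le\epsilon$ and*

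$$\mathcal N_f=O\Big(\sum_{k=1}^K\Big(1+\chi_k\sqrt{L\epsilon_k}+G^2\chi_k^2\log\frac1{\delta_k}\Big)\Big),\qquad \mathcal N_\psi=O\Big(\sum_{k=1}^K\big(1+N_A(\rho\chi_k)\big)\Big),\tag{7}$$

*with absolute constants. In particular:*

*(a) Under Assumption 2 with $\bar\epsilon=\epsilon$, which is the setting of [1, Theorem 4],*

$$\mathcal N_f=O\Big(K+K\frac{R^2c^2\log(2K/\delta)}{\epsilon^{2(1-\theta)}}\Big),\qquad \mathcal N_\psi=O\Big(K+K\,N_A\Big(\frac{\rho c}{\epsilon^{1-\theta}}\Big)\Big).$$

*(b) Under Assumption 2 with $\bar\epsilon\ge\epsilon_0$ and $\theta<1$, for all $p\ge1$ simultaneously,*

$$\mathcal N_f=O_\theta\Big(K+\frac{R^2c^2\log(2/\delta)}{\epsilon^{2(1-\theta)}}\Big),\qquad \mathcal N_\psi=O_\theta\Big(K+\Big(\frac{\rho c\|A\|_{S_p}}{\epsilon^{1-\theta}}\Big)^{p/(p+1)}\Big).$$

**Remark:** The two costs are fully separated. Given the error bound, $\mathcal N_f$ does not involve $A$ or $\rho$, and the bound on $\mathcal N_\psi$ does not involve $L$, $G$ or $\delta$. With $G=0$, the theorem is a deterministic statement for smooth $f$.

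The next theorem shows that each cost is necessary even if the other oracle is free.

**Theorem 4.** *Fix $A\ne0$, $\rho,c,\epsilon>0$ and $\theta\in(0,1]$. Consider problems satisfying Assumptions 1 and 2, with the local error bound valid on all of $\Omega$.*

*(a) Let $h=\lfloor r_A(\kappa_\epsilon)/10\rfloor\ge1$. Let a query to $\psi$ return its value, a subgradient and its proximal point, at any chosen point and penalty. There is a set $\Omega$ on which every deterministic algorithm needs at least $h$ queries in the worst case to find an $\epsilon$-optimal point. This holds with $f\equiv0$, $x_0=0$ and $\epsilon_0=2\sqrt h\,\epsilon$, even if $A$ and $\Omega$ are known.*

*(b) Suppose $Rc\ge2(3\epsilon)^{1-\theta}$ and $\delta<1/4$. Any algorithm that finds an $\epsilon$-optimal point with probability at least $1-\delta$ needs at least $n_\epsilon\log(1/(4\delta))/27$ samples in the worst case, even if $\psi\equiv0$.*

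**Remark:** Algorithm 3 has no randomness other than its samples, so part (a) applies to it. By Lemma 1(4), Theorem 3(a) is optimal up to logarithmic factors for every $A$.

For a Schatten ball of radius $S$, take a matrix with $r=\lfloor(\kappa_\epsilon S)^{p/(p+1)}\rfloor$ singular values equal to $Sr^{-1/p}$. Then $r_A(\kappa_\epsilon)=r$. Thus the leading terms of Theorem 3(b) are optimal on each Schatten ball, up to factors depending only on $\theta$.

## 6 Applications

**Generalized LASSO with a piecewise linear loss.** For the empirical hinge or absolute loss with an $\ell_1$ penalty on $Ax$, the exponent is $\theta=1$ [1, Section 6]. Theorem 3(a) keeps the sample bound of [1] and uses

$$O\big(\operatorname{rank}(A)\,\log(2+\rho c\|A\|_2)\,\log(2\epsilon_0/\epsilon)\big)$$

ADMM updates. The dependence of this count on $c$ is logarithmic. It is quadratic in [1] and linear with sliding.

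**Averaged penalties.** Let $\psi(y)=\frac1m\sum_j\psi_j(y_j)$, with each $\psi_j$ convex and $1$-Lipschitz, and let the rows of $A$ have norm at most one. We may take $\rho=m^{-1/2}$, so $\rho\|A\|_F\le1$. The number of ADMM updates is $\widetilde O(c^{2/3}\epsilon^{-2(1-\theta)/3})$, independently of $m$ and $d$.

**Deterministic smooth losses.** Suppose $G=0$ and $\theta=1/2$ on the initial sublevel set. Then (7) gives $O(K(1+c\sqrt L))$ gradients, together with $O(K+(\rho c\|A\|_F)^{2/3}\epsilon^{-1/3})$ ADMM updates.

## 7 Conclusion

Under a local error bound, stochastic ADMM can use the optimal number of samples while calling $\psi$, up to logarithmic factors, only as often as is necessary when $f\equiv0$. That number is determined by the spectrum of $A$.

Like Theorem 4 of [1], our algorithm takes the error bound constants as inputs. We have not closed the logarithmic gap for individual matrices or extended Theorem 4(a) to randomized algorithms. An inexpensive substitute for the center computation (4) also remains open.

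---

# Supplementary Materials

## 1 Proof of Lemma 1

Monotonicity is immediate. The scaling bound follows by replacing $s$ with $as$ in (3).

For bound 1, take $s=\kappa\sigma_1$. For bound 3, take $s=\operatorname{rank}A$. For bound 4, take $s=r_A(\kappa)+1$, so that all terms with $i>r_A(\kappa)$ vanish.

For bound 2, take $s=(\kappa\|A\|_{S_p})^{p/(p+1)}$. Since $\sigma_i\le\|A\|_{S_p}i^{-1/p}$, we have $\kappa\sigma_i/s\le(s/i)^{1/p}$. The sum in (3) is therefore at most $\frac1p\int_0^s\log(s/x)\,dx=s/p$. ∎

## 2 Proof of Proposition 1

We first record two properties of the centers. The function $\Phi$ has compact sublevel sets, so the maximum in (4) is attained whenever some pair fits.

**Lemma 2.** *Let $J=\Theta-\Phi$. Suppose $(z_0,\Sigma_0)$ attains $V=V(\Theta,\mathcal P)$ and $(z_1,\Sigma_1)$ fits $\mathcal P$.*

*(i) $J(z_1,\Sigma_1)\le V-\|z_1-z_0\|^2$. In particular, the center is unique.*

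*(ii) If also $\langle a,z_1-z_0\rangle+\|a\|_{\Sigma_1}\le0$ for some $a\ne0$, then $J(z_1,\Sigma_1)\le V-1/5$.*

*Proof.* Write $J_1=J(z_1,\Sigma_1)$. By simultaneous diagonalization, $\Sigma_0=BB^\top$ and $\Sigma_1=B\Gamma^2B^\top$, with $B$ invertible and $\Gamma$ positive diagonal. For $\mu\in[0,1]$, set

$$z_\mu=(1-\mu)z_0+\mu z_1,\qquad \Sigma_\mu=B\big((1-\mu)I+\mu\Gamma\big)^2B^\top.$$

This pair fits $\mathcal P$ by the triangle inequality. Both $\operatorname{tr}\Sigma_\mu$ and $-\log\det\Sigma_\mu$ are convex in $\mu$. Hence

$$V\ge J(z_\mu,\Sigma_\mu)\ge(1-\mu)V+\mu J_1+\mu(1-\mu)\|z_1-z_0\|^2.$$

Rearranging, dividing by $\mu$ and letting $\mu\to0$ proves (i).

For (ii), we exhibit a pair that fits $\mathcal P$ and has value at least $(V+J_1)/2+\log(9/8)$. This suffices because $2\log(9/8)>1/5$.

*Case 1: $\|a\|_{\Sigma_1}\le\frac12\|a\|_{\Sigma_0}$.* Some diagonal entry $\Gamma_j$ is then at most $1/2$. Thus

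$$\log\det\Sigma_{1/2}-\tfrac12(\log\det\Sigma_0+\log\det\Sigma_1)=\sum_j\log\frac{(1+\Gamma_j)^2}{4\Gamma_j}\ge\log\frac98.$$

The other terms of $J$ are concave in $\mu$, so $(z_{1/2},\Sigma_{1/2})$ is the required pair.

*Case 2: $\|a\|_{\Sigma_1}>\frac12\|a\|_{\Sigma_0}$.* Put $\Delta=(z_1-z_0)/2$ and $\Sigma_\#=B\Gamma B^\top$. By Cauchy–Schwarz, $\|g\|_{\Sigma_\#}^2\le\|g\|_{\Sigma_0}\|g\|_{\Sigma_1}$ for every $g$. The slack $s_i=b_i-\langle a_i,z_{1/2}\rangle$ of an inequality in $\mathcal P$ satisfies

$$s_i+\langle a_i,\Delta\rangle\ge\|a_i\|_{\Sigma_0},\qquad s_i-\langle a_i,\Delta\rangle\ge\|a_i\|_{\Sigma_1}.$$

Adding gives $s_i\ge0$, and multiplying gives $s_i^2\ge\|a_i\|_{\Sigma_\#}^2+\langle a_i,\Delta\rangle^2$. So $(z_{1/2},\Sigma_\#+\Delta\Delta^\top)$ fits $\mathcal P$. We also have

$$\|z_{1/2}\|^2+\|\Delta\|^2=\tfrac12(\|z_0\|^2+\|z_1\|^2),\qquad \Sigma_\#\preceq\tfrac12(\Sigma_0+\Sigma_1),\qquad \det\Sigma_\#=\sqrt{\det\Sigma_0\det\Sigma_1}.$$

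The value of this pair is therefore at least $(V+J_1)/2+\log(1+\Delta^\top\Sigma_\#^{-1}\Delta)$. Finally,

$$\Delta^\top\Sigma_\#^{-1}\Delta\ge\frac{\langle a,\Delta\rangle^2}{\|a\|_{\Sigma_\#}^2}\ge\frac{\|a\|_{\Sigma_1}^2/4}{\|a\|_{\Sigma_0}\|a\|_{\Sigma_1}}\ge\frac18.\qquad∎$$

Next we construct an ellipsoid that survives all cuts. It is used only in the analysis. For a positive semidefinite matrix $C$, let $C\vee I$ denote $C$ with each eigenvalue below one raised to one. Define

$$H_0=\operatorname{diag}\big(M^\top M\vee I,\ MM^\top\vee I,\ \max\{\Lambda^2,1\}\big),\qquad n(z)=(M^\top v,\ Mu,\ 0),$$

and let

$$H=H_0+\sum_{\text{anchors }z^\circ\text{ so far}}n(z^\circ)n(z^\circ)^\top.$$

The map $n$ is linear. For every $z$ and every anchor $z^\circ$ so far,

$$H\succeq I,\qquad \|n(z)\|_{H^{-1}}\le\|z\|,\qquad \|n(z^\circ)\|_{H^{-1}}\le1.\tag{8}$$

**Lemma 3.** *Let $z_*=(u_*,v_*,\omega_*)\in\mathcal Z$ satisfy $\Lambda\omega_*\ge\phi(Mu_*)+\phi^*(v_*)$. Then $(z_*,H^{-1})$ fits $\mathcal P$ at all times.*

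*Proof.* Consider an ADMM update at $z=(u,v,\omega)$, and put $r=Mu-y=q-v$. Rule 1 did not apply, so $\|z-z^\circ\|\le5$. Since $\|E\|\le1/25$, we have $|\ell(z)-\tilde\ell(z)|\le1$. Hence

$$\ell(z)=\langle v,Mu\rangle-\Lambda\omega>8.$$

Optimality of $y$ gives $q\in\partial\phi(y)$, and so $\phi(y)+\phi^*(q)=\langle q,y\rangle$. Two applications of the Fenchel–Young inequality give

$$\phi(Mu_*)+\phi^*(v_*)\ge\langle q,Mu_*\rangle+\langle v_*,y\rangle-\langle q,y\rangle.$$

It follows that $\langle a,z_*\rangle\le\langle q,y\rangle$. On the other hand,

$$\langle a,z\rangle-\langle q,y\rangle=\langle q,r\rangle+\langle v,y\rangle-\Lambda\omega=\|r\|^2+\ell(z).$$

Thus $\langle a,z-z_*\rangle>8+\|r\|^2$. Now decompose

$$a=n(z^\circ)+n(z-z^\circ)+(M^\top r,-r,0)+(0,0,-\Lambda).$$

By (8) and $H\succeq H_0$, at this and all later times,

$$\|a\|_{H^{-1}}\le1+5+\sqrt2\|r\|+1\le8+\|r\|^2.$$

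Therefore $\langle a,z_*-z\rangle+\|a\|_{H^{-1}}\le0$. ∎

Such points $z_*$ exist: take $u_*=0$, $v_*\in\partial\phi(0)$ and $\omega_*$ large. By induction, every center in Algorithm 1 is well defined.

We track the potential $\Psi=V(\Theta,\mathcal P)+\log\det H$, evaluated at the start of each block.

**Lemma 4.** *Suppose the current block has weight $b=\sum_{s\in\mathrm{block}}\alpha_s$, and $C$ ADMM updates have been made since it started. Let $z$ be the current center. Closing the block now, whether or not Rule 1 calls for it, changes $\Psi$ by at most*

$$9.5\,b-\frac C{10}+3-\frac16\|z-z^\circ\|^2.\tag{9}$$

*If Rule 1 calls for the closing, the change is at most $14b-C/10-1$.*

*Proof.* Let $V^\circ$ be the value of (4) at the start of the block, when the center was $z^\circ$. Put $\widetilde\Theta=\Theta+2\sum_s\alpha_s\tilde\ell_s$ and $\widetilde V=V(\widetilde\Theta,\mathcal P)$.

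By Lemma 2(i), a free step at a center $z_s$ increases $\widetilde V$ by at most

$$\max_{z'}\big\{2\alpha_s\tilde\ell_s(z')-\|z'-z_s\|^2\big\}=2\alpha_s\tilde\ell_s(z_s)+\alpha_s^2\|\nabla\tilde\ell_s\|^2\le19\alpha_s.$$

By Lemma 2(ii), an ADMM update decreases it by at least $1/5$. Here $a\ne0$ because $\Lambda>0$. So

$$\widetilde V\le V^\circ+19b-C/5.$$

After closing, the affine function becomes

$$\Theta^+(z')=\tfrac12\Theta(z')+\tfrac12\widetilde\Theta(z')+\langle v'-v^\circ,e\rangle,\qquad e=E\sum_s\alpha_s(u_s-u^\circ).$$

Free steps occur only when the block weight is below one and the center is within distance $5$ of the anchor. Since $\alpha_s\le1$, we get $b\le2$ and $\|e\|\le0.4$.

Let $z^+$ be the new anchor and put $\zeta=\|z^+-z^\circ\|$. The pair attaining $V(\Theta^+,\mathcal P)$ also fits the shorter list of cuts from the start of the block. Applying Lemma 2(i) to each of the two halves of $\Theta^+$ gives

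$$V(\Theta^+,\mathcal P)\le\tfrac12(V^\circ-\zeta^2)+\tfrac12\big(\widetilde V-\|z^+-z\|^2\big)+0.4\,\zeta.$$

By (8), $\|n(z^+)\|_{H^{-1}}\le1+\zeta$. The new anchor therefore increases $\log\det H$ by at most $\log(1+(1+\zeta)^2)\le\log2+\zeta$. In total, $\Psi$ changes by at most

$$9.5\,b-\frac C{10}+\Big(\log2+1.4\,\zeta-\frac{\zeta^2}4\Big)-\Big(\frac{\zeta^2}4+\frac{\|z^+-z\|^2}2\Big).$$

The first bracket is at most $\log2+1.96<3$. The second is at least $(\zeta+\|z^+-z\|)^2/6\ge\|z-z^\circ\|^2/6$. This proves (9).

If $\|z-z^\circ\|>5$, use $3-25/6<-1$. If $b\ge1$, use $9.5b+3\le14b-1$. ∎

*Proof of Proposition 1.* Initially $V=0$ and $z^\circ=0$, so $\Psi=\log\det H_0$. The minimizing $s$ in (3) is at most $N_A(\kappa)\le T$. Hence $\sum_i\log_+\sigma_i(M)\le N_A(\kappa)\le T/100$, and

$$\log\det H_0=4\sum_i\log_+\sigma_i(M)+2\log_+\Lambda\le0.06\,T+2\log(3T)\le3T.$$

Stop the algorithm at an arbitrary time. Let $Q$ count the closings and ADMM updates so far. Let $W=\sum_s\alpha_s\le T$ be the weight of all free steps so far, and let $\bar u=\sum_s\alpha_su_s/W$, with $\bar u=0$ if $W=0$.

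For the analysis, close the current block, so that $\Theta=\sum_s\alpha_s\ell_s$. Summing Lemma 4 over all blocks gives

$$\Psi\le3T+14W-Q/10+3.\tag{10}$$

Fix $u_*\in\mathcal U$. Choose $v_*\in\partial\phi(M\bar u)$ and define $\omega_*$ by

$$\Lambda\omega_*=\phi(Mu_*)+\phi^*(v_*)=\phi(Mu_*)-\phi(M\bar u)+\langle v_*,M\bar u\rangle.$$

Then $\|v_*\|\le\sqrt T$ and $|\Lambda\omega_*|\le3T\|M\|=\Lambda$, so $\|z_*\|^2\le2T+1$. By Lemma 3 and $H^{-1}\preceq I$,

$$V(\Theta,\mathcal P)\ge\Theta(z_*)-\|z_*\|^2-\log\det H.$$

Evaluate $\Theta(z_*)$ from (5) and combine with (10) to obtain

$$\sum_s\alpha_s\langle w_s,u_s-u_*\rangle+W\big[\phi(M\bar u)-\phi(Mu_*)\big]+\frac Q{10}\le19T+4\le23T.\tag{11}$$

This also proves termination. During any one request, $w$ and $\nabla\tilde\ell$ are bounded. All its free steps except the last therefore have weight bounded away from zero, so there are finitely many. The first two terms of (11) are bounded below, so $Q$ is bounded too.

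After the last request, $W=T$ and $\mathbf x(\bar u)=\widehat x$. Multiply (11) by $\eta/T$ and put $x=\mathbf x(u_*)$. The free steps of request $\tau$ contribute

$$\frac1T\sum_s\alpha_s\big\langle w_\tau(\mathbf x(u_s)),\ \mathbf x(u_s)-x\big\rangle.$$

Since $\gamma_\tau\ge0$, the function $x'\mapsto\langle w_\tau(x'),x'-x\rangle$ is convex. By Jensen's inequality, this contribution is at least $p_\tau\langle w_\tau(x_\tau),x_\tau-x\rangle$. This proves (6). ∎

## 3 Proof of Corollary 2

Let $x_*\in\mathcal X$ be the projection of $x_0$ onto $\Omega_*$. Put $d_\tau=x_\tau-x_{\tau-1}$ and $\nu_\tau=f'(\underline x_\tau)-g_\tau$.

We have $\widehat x_\tau-\underline x_\tau=\tau d_\tau/S_\tau$ and $\tau^2/S_\tau\le2$. Apply Assumption 2′ at $\underline x_\tau$, and bound the linearization by $f$ at $\widehat x_{\tau-1}$ and at $x_*$. This gives

$$S_\tau f(\widehat x_\tau)\le S_{\tau-1}f(\widehat x_{\tau-1})+\tau f(x_*)+\tau\langle f'(\underline x_\tau),x_\tau-x_*\rangle+L\|d_\tau\|^2+G\tau\|d_\tau\|.$$

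Since $f'(\underline x_\tau)=w_\tau(x_\tau)-\gamma d_\tau/\tau+\nu_\tau$ and $\|\nu_\tau\|\le G$,

$$\begin{aligned}\tau\langle f'(\underline x_\tau),x_\tau-x_*\rangle\le{}&\tau\langle w_\tau(x_\tau),x_\tau-x_*\rangle+\tau\langle\nu_\tau,x_{\tau-1}-x_*\rangle+G\tau\|d_\tau\|\\&+\frac\gamma2\big(\|x_{\tau-1}-x_*\|^2-\|x_\tau-x_*\|^2-\|d_\tau\|^2\big).\end{aligned}$$

By the choice of $\gamma$, the terms in $d_\tau$ add up to

$$2G\tau\|d_\tau\|-\frac{Gt^{3/2}}D\|d_\tau\|^2\le\frac{GD\tau^2}{t^{3/2}}.$$

Sum over $\tau$, using $\sum_\tau\tau^2\le t^3$ and $\gamma D^2/2=LD^2+GDt^{3/2}$:

$$S_t\big[f(\widehat x_t)-f(x_*)\big]\le\sum_\tau\tau\langle w_\tau(x_\tau),x_\tau-x_*\rangle+LD^2+2GDt^{3/2}+\sum_\tau\tau\langle\nu_\tau,x_{\tau-1}-x_*\rangle.$$

The points $x_{\tau-1}$ and $\underline x_\tau$ are determined before sample $\tau$ is drawn. The last sum is therefore a martingale with increments bounded by $2GD\tau$. By the Azuma–Hoeffding inequality, it is at most $2GDt^{3/2}\sqrt{2\log(1/\delta)}$ with probability at least $1-\delta$.

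On this event, divide by $S_t\ge t^2/2$ and apply (6), noting that $\widehat x_t=\sum_\tau p_\tau x_\tau$. We obtain

$$F(\widehat x_t)-F_*+\frac{\eta Q}{10T}\le23\eta+\frac{2LD^2}{t^2}+\frac{4GD\big(1+\sqrt{2\log(1/\delta)}\big)}{\sqrt t}\le25\eta.$$

Both $F(\widehat x_t)-F_*$ and $Q$ are nonnegative, so both conclusions follow. ∎

## 4 Proof of Theorem 3

Let $x\in\Omega$ satisfy $F(x)-F_*\le\epsilon_{k-1}$, and let $x_*$ be its projection onto $\Omega_*$. Put $\mu=\min\{1,\bar\epsilon/\epsilon_{k-1}\}$. The point $x_*+\mu(x-x_*)$ has the same projection. By convexity, its optimality gap is at most $\mu\epsilon_{k-1}\le\bar\epsilon$. The local error bound gives

$$\operatorname{dist}(x,\Omega_*)\le\frac{c(\mu\epsilon_{k-1})^\theta}{\mu}=\chi_k\epsilon_{k-1}.$$

So Corollary 2 applies to stage $k$, conditionally on any history with $F(x^{(k-1)})-F_*\le\epsilon_{k-1}$. In that stage $D/\eta=50\chi_k$. With conditional probability at least $1-\delta_k$,

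$$F(x^{(k)})-F_*\le\epsilon_k,\qquad Q\le250\big(1+100N_A(50\rho\chi_k)\big).$$

Since $\sum_k\delta_k<\delta$, all stages succeed with probability at least $1-\delta$. The final gap is then at most $\epsilon_K\le\epsilon$. The formula for $t$ and the bound $N_A(50\kappa)\le50N_A(\kappa)$ give (7).

For (a) and (b), take $L=0$ and $G=2R$, and note that $\epsilon_{k-1}\ge2^{K-k}\epsilon$.

In case (a), $\chi_k=c\epsilon^{\theta-1}$ and $\log(1/\delta_k)\le2\log(2K/\delta)$.

In case (b), put $j=K-k$. Then

$$\chi_k\le c\epsilon^{\theta-1}2^{-j(1-\theta)},\qquad \log(1/\delta_k)=\log(2/\delta)+2\log(j+1).$$

Use Lemma 1(2) for $N_A$. Since $p/(p+1)\ge1/2$, the resulting series in $j$ are bounded by constants depending only on $\theta$. ∎

## 5 Proof of Theorem 4

**Part (a).** Let $\sigma=\sigma_{2h}$. By the definition of $h$, we have $\operatorname{rank}A\ge10h$ and $\kappa_\epsilon\sigma\ge10h$.

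For each $i\le2h$, the plane spanned by right singular vectors $i$ and $4h+1-i$ contains a unit vector whose image has norm $\sigma$. These $2h$ vectors are orthogonal and have orthogonal images. Let $\mathcal W$ be their span. Then $A/\sigma$ maps $\mathcal W$ isometrically onto $U=A\mathcal W$, and both $U$ and $U^\perp$ have dimension at least $2h$.

*The instance.* Set

$$D=\frac{c\epsilon^\theta}2,\qquad \Omega=\mathcal W\cap\mathcal B(0,D),\qquad \mu=\frac{5h\epsilon^{1-\theta}}c,\qquad s=\frac D{2\sqrt h}.$$

Take orthonormal $a_1,\dots,a_h\in U$ and $b_1,\dots,b_h\in U^\perp$, to be chosen below, and put $a_0=b_0=0$. The vectors $e_i=a_i-a_{i-1}+b_i+b_{i-1}$ are mutually orthogonal and have norm at most $2$. Define

$$\psi(y)=\frac\mu\sigma\Big[(\langle e_1,y\rangle-\sigma s)^2+\sum_{i=2}^h\langle e_i,y\rangle^2\Big]^{1/2}.$$

This function is convex, with Lipschitz constant at most $2\mu/\sigma=10h\rho/(\kappa_\epsilon\sigma)\le\rho$.

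The numbers $\xi_i=\langle a_i,Ax\rangle/\sigma$ are coordinates of $x\in\mathcal W$ along orthonormal directions. With $\xi_0=s$,

$$F(x)=\mu\Big[\sum_{i=1}^h(\xi_i-\xi_{i-1})^2\Big]^{1/2},\qquad\text{so}\qquad |\xi_i-s|\le\frac{\sqrt h\,F(x)}\mu.\tag{12}$$

*The error bound.* The affine set $\mathcal A=\{x\in\mathcal W:\xi_1=\dots=\xi_h=s\}$ has a minimum-norm point $x^\circ$ of norm $D/2$. Hence $F_*=0$ and $\Omega_*=\mathcal A\cap\Omega$. Also $F(0)=\mu s=\frac54\sqrt h\,\epsilon\le\epsilon_0$.

For $x\in\Omega$, let $x'$ be its projection onto $\mathcal A$ and put $e=\|x-x'\|$. By (12), $e\le hF(x)/\mu$. We have $\|x'\|\le D+e$ and $\|x'-x^\circ\|\le D$. Therefore the point

$$x'+\frac{2e}{2e+D}(x^\circ-x')$$

lies in $\Omega_*$ and is within $3e$ of $x$. Consequently,

$$\operatorname{dist}(x,\Omega_*)\le\min\{2D,\ 3hF(x)/\mu\}\le\min\{c\epsilon^\theta,\ c\epsilon^{\theta-1}F(x)\}\le cF(x)^\theta.$$

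*The resisting oracle.* Suppose the algorithm makes $h-1$ queries, padding if it makes fewer. At the $j$-th query point $y_j$, choose unit vectors $a_j\in U$ and $b_j\in U^\perp$ orthogonal to $y_1,\dots,y_j$ and to the vectors already chosen. Each choice involves at most $2j-1<2h$ linear conditions, so it is possible. Answer according to $\psi_j$, which is $\psi$ with the terms $i>j$ removed. When the algorithm outputs $\widehat x\in\Omega$, set $y_h=A\widehat x$ and choose $a_h,b_h$ by the same rule.

The answers are consistent with the final $\psi$. For $i>j$, the vector $e_i$ is orthogonal to $y_j$ and to $e_1,\dots,e_j$. Hence $\psi=\psi_j$ on $y_j+\operatorname{span}(e_1,\dots,e_j)$. This set contains $y_j$ and the proximal point of $\psi_j$ at $y_j$ for every penalty. Since $\psi\ge\psi_j$ everywhere, the reported value, subgradient and proximal point are valid for $\psi$.

Finally, $\xi_h=0$ at $\widehat x$. By (12), $F(\widehat x)\ge\mu s/\sqrt h=5\epsilon/4>\epsilon$.

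**Part (b).** Let $\Omega$ be the segment $[-D,D]$ on a coordinate axis, with $2D=c(3\epsilon)^\theta$. Let $f(x;\xi)=R\xi x$, where $\xi\in\{-1,1\}$ has mean $\mu$ or $-\mu$, and $\mu=(3\epsilon)^{1-\theta}/(Rc)\le1/2$.

In both cases $F(x)-F_*=R\mu\operatorname{dist}(x,\Omega_*)\le3\epsilon$, which implies the error bound on $\Omega$. An $\epsilon$-optimal point is within $2D/3$ of the optimal endpoint, so it identifies the sign of the mean.

The Kullback–Leibler divergence between the two sample laws is $\mu\log\frac{1+\mu}{1-\mu}\le3\mu^2$. With at most $t$ samples, the Bretagnolle–Huber inequality shows that the two error probabilities sum to at least $\frac12e^{-3t\mu^2}$. If each is at most $\delta$, then

$$t\ge\frac{\log(1/(4\delta))}{3\mu^2}\ge\frac{n_\epsilon\log(1/(4\delta))}{27}.\qquad∎$$
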